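# How Robust Can Intent-Weighted Diversification Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Takehi, Diaz and Sakai measure the robustness of a ranking by VRisk, the mean loss of the worst-served β-fraction of a query's users. They show that intent weighting with a linear base metric reproduces the naive ranking, and they observe that non-linear diversifiers do little better. We determine how far this negative result extends.

Call a ranker *admissible* if it respects dominance between documents and keeps its output when two user populations with the same output are pooled. This class contains the maximizers of all monotone intent-weighted metrics, as well as IW-Greedy, xQuAD and IA-SELECT. With oracle targets and real-valued relevance, **every admissible ranker has worst-case VRisk ratio at least 1/β, which the naive ranking already guarantees.**

With grades 0,…,g and a fixed cutoff, the largest possible relative improvement on 1/β is (1+o(1)) ln²(1/β)/ln g. In the same setting, taking the best output of o(log g) admissible rankers still leaves the ratio at 1/β−o(1), and this threshold is tight. With binary relevance and cutoff k, the largest improvement among metrics based on counts of relevant documents is (1+o(1))(1−β) ln(1/β) ln ln k/ln k.

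## 1 Introduction

Most intent-aware diversifiers share one design. Each intent scores a ranking, or the next document, and the scores are averaged using the intent probabilities [2, 3, 4]. Minority intents are supposed to be protected by the shape of the score, for example by diminishing returns.

Takehi et al. [1] questioned whether this design is robust. They proved that it coincides with the naive ranking when the base metric is linear. For non-linear metrics they gave a toy example and experiments, in which ERR did comparatively well. This leaves open whether a better base metric, perhaps one designed for the risk level β, could repair the design.

We show that the obstacle lies in the averaging itself. If an averaging method shows the same ranking to mobile users and to desktop users, it also shows that ranking to the two groups together. Tail risk can reverse under such pooling. By chaining reversals across many scales of loss, we force every such method to the naive guarantee.

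Our contributions concern worst-case ratios under the oracle target, with β fixed:

- **An impossibility theorem.** For real-valued relevance and every cutoff, no admissible ranker has a ratio below 1/β. The proof needs no complexity assumption and no symmetry between documents.
- **The sharp rate for finite grade scales.** For a fixed cutoff, we find the best admissible ratio, including the leading constant of its gap from 1/β. An explicit intent-weighted metric attains this rate.
- **A threshold for ensembles.** For a fixed cutoff, selecting by true VRisk among o(log g) admissible rankers gains nothing in the limit, whereas ω(log g) suitable rankers approach the optimum.
- **The sharp rate for binary relevance.** For count-based metrics, long rankings create the same barrier as fine grades, at a different rate.

## 2 Related Work

### 2.1 Risk and Averaging

The closest work is [1, Section 3.4], which treats linear base metrics. VRisk is a conditional value at risk (CVaR) [5]. That minimizing the mean gives a 1/β-approximation is standard for ordered weighted averages [6]. Replacing an ordered average by a power of the loss [7] and guessing the CVaR threshold on a geometric grid [8] are also known devices. We use both in our upper bounds.

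Gneiting [9] showed that CVaR lacks convex level sets and so cannot be elicited by an expected score. Ziegel [10] extended this to spectral risk measures. Those theorems concern reporting a risk value exactly. Ours concern choosing an approximately risk-minimizing action, and they identify the best factor.

### 2.2 Consistency in Social Choice

Our pooling property is Young's consistency axiom [11]. Young and Levenglick [12] showed that it conflicts with the Condorcet principle for choice rules. Our proof of Theorem 1 borrows the classical outline of that conflict: start from a cyclic profile, see who wins, and add a population that agrees. The multiscale profile and its decomposition are what we add. Caragiannis et al. [13] proved lower bounds on approximating Dodgson scores subject to voting axioms.

With binary relevance, our count-based metrics include the Thiele rules of committee voting. These rules have been characterized through consistency [14] and analyzed for average welfare and coverage [15]. We know of no earlier tight bounds on the tail-risk ratio of consistent rules or of Thiele rules.

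## 3 Problem Formulation

### 3.1 Preliminaries

Fix β∈(0,1) and a cutoff k. A *corpus* consists of finitely many documents and intents, with grades rel(d|c)∈{0,…,g}. A *query* is a probability vector P on the intents, and zero entries are allowed.

We use the defaults of [1], average relevance and the oracle target. After multiplication by k, the loss of a length-k ranking R is

$$\ell(R,c)=\max_{R'}\sum_{d\in R'}\mathrm{rel}(d|c)-\sum_{d\in R}\mathrm{rel}(d|c)\;\in\;\{0,\dots,gk\}.$$

For c drawn from P, VRisk(R|P) is the CVaR of ℓ(R,c), where

$$\mathrm{CVaR}(Z)=\min_{\zeta}\Big[\zeta+\tfrac1\beta\,\mathbb E(Z-\zeta)_+\Big].\tag{1}$$

We use the following standard facts. The minimum is attained at a value taken by Z. CVaR(Z) is the mean of Z over its worst β probability mass, or equivalently the maximum of E[ZW] over 0≤W≤1/β with EW=1. It is monotone in Z and continuous in P. For Z≥0,

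$$\mathbb EZ\le \mathrm{CVaR}(Z)\le \mathbb EZ/\beta,\quad\text{with equality on the right if }\Pr(Z>0)\le\beta.\tag{2}$$

For each corpus, a *ranker* F maps every query to a nonempty set of tied rankings. It may depend on β, k, g and the whole corpus. Let OPT(P) be the minimum VRisk. The *ratio* ρ(F) is the least ρ such that VRisk(R|P)≤ρ·OPT(P) for all corpora, all P and all R∈F(P).

Naive sorts documents by expected relevance. It therefore minimizes the mean loss, and (2) gives ρ(Naive)≤1/β.

### 3.2 Admissible Rankers

Document d *dominates* d′ under P if it is at least as relevant for every intent of positive probability, and more relevant for one of them. A ranker is **admissible** if it has two properties.

- **Efficiency.** If d dominates d′, then every output that shows d′ shows d above it.
- **Consistency.** If F(P)∩F(Q)≠∅ and 0<λ<1, then F(λP+(1−λ)Q)=F(P)∩F(Q).

Call a base metric V(R|c) *monotone* if it never decreases when a displayed document is exchanged with a lower or undisplayed one that is at least as relevant to c. Its intent-weighted (IW) version is Σ_c P(c)V(R|c).

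**Proposition 1.** *The following rankers are admissible.*

1. *Maximize the IW version of any monotone base metric, breaking ties by IW DCG.*
2. *Repeatedly append to the prefix S a document maximizing Σ_c P(c)s(d,S,c), where s(d,S,c)≥s(d′,S,c) whenever rel(d|c)≥rel(d′|c). Break ties by expected relevance and then by a fixed order.*

Proof in Appendix A.1.

The first family includes NDCG-IA and ERR-IA. The second includes Naive, IW-Greedy, IA-SELECT, and xQuAD with any trade-off weight and with raw relevance defined as in [1]. Leaving ties unbroken only adds outputs, so our lower bounds also hold for those versions.

### 3.3 Tail Risk Reverses under Pooling

Table 1 shows the difficulty. A ranker with ratio below 3 must choose d₁ for both P and Q. If it is consistent, it also chooses d₁ for their mixture, where d₁ is more than 2.75 times as risky as d₂.

**Table 1: A reversal with k=1 and β=0.1.** The grades of (d₁,d₂) are (3,3) for c₀, (2,3) for c₁, and (3,0) for c₂.

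| Query | c₀ | c₁ | c₂ | VRisk of d₁ | VRisk of d₂ |
|---|---|---|---|---|---|
| P | 0 | 0.9 | 0.1 | **1** | 3 |
| Q | 0.999 | 0 | 0.001 | **0** | 0.03 |
| 0.1P+0.9Q | 0.8991 | 0.09 | 0.0109 | 0.9 | **0.327** |

## 4 The Limit of Admissible Rankers

### 4.1 Lower Bound

Let G=g−k+1, s₀=1 and $s_{i+1}=\lceil s_i/\beta\rceil$.

**Theorem 1 (Consistency Barrier).** *For every j≥1 with s_j<G, every admissible ranker satisfies*

$$\rho(F)\ \ge\ \Big(1-\frac{s_j}{G}\Big)\,\beta^{-j/(j+1)}.$$

*One corpus, with k+j+1 documents and (j+2)(j+3) intents, witnesses this bound for all F.* Proof in Appendix A.2.

The construction places documents on a cycle. Whichever document wins on the full population, we split that population into parts that all require its predecessor.

**Corollary 1 (Naive Is Worst-Case Optimal).** *For real-valued relevance and every k, the smallest ratio of an admissible ranker is exactly 1/β. The same value holds when the loss is measured by DCG, nDCG, RBP or ERR.* Proof in Appendix A.2.

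For these metrics we make the usual assumptions: gains are continuous and strictly increasing, and ERR's stopping probabilities are below 1.

### 4.2 A Matching Metric

A finite grade scale limits the length of the chain of reversals. A slightly convex penalty exploits this limit optimally, to leading order.

**Theorem 2 (Sharp Rate in the Grade Scale).** *Suppose p>1 and $p(gk)^{p-1}\le\beta^{-1/p}$. Then maximizing the IW version of $V=-\ell^{\,p}$ has ratio at most $\beta^{-1/p}$. Moreover, for fixed β and k, as g→∞,*

$$\inf_{F\text{ admissible}}\rho(F)=\frac1\beta\left(1-(1+o(1))\frac{\ln^2(1/\beta)}{\ln g}\right).$$

Proof in Appendix A.3.

### 4.3 Ensembles

A natural workaround is to run several diversifiers and keep the output with the smallest VRisk. The combined system need not be consistent, so Theorem 1 does not apply to it.

**Theorem 3 (Ensemble Threshold).** *Let G≥2 and J=⌊log₂G⌋, and let t and L be positive integers with 4tL≤βJ. For any t admissible rankers, there are a corpus and a query on which each of them has an output with positive VRisk of at least*

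$$\frac{\mathrm{OPT}}{\beta\,(1+4tL/J)\,(1+1/(\beta L))}.$$

*Conversely, for every ε>0 there are $2+\lceil\log_{1+\varepsilon}(gk)\rceil$ admissible rankers whose best output always has VRisk at most (1+ε)OPT.* Proof in Appendix A.4.

Fix β and k, and take $L=\lfloor\sqrt{J/t}\rfloor$. The best ensemble ratio then tends to 1/β if t=o(log g). By the converse, it tends to 1 if t=ω(log g).

## 5 The Limit under Binary Relevance

The preceding constructions use many grades and a single contested position. We now set g=1 and contest every position. This requires a different argument, because a ranker can blend a safe list with a risky one.

A base metric is *count-based* if V(R|c)=v(h,n_c). Here h counts the displayed documents relevant to c, and n_c counts the documents in the corpus relevant to c. The function v is arbitrary and may be chosen knowing k and β. Precision, recall and intent coverage are examples. Let ρ(v) be the ratio of the ranker that returns all IW maximizers.

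**Theorem 4 (Sharp Rate in the Cutoff).** *For binary relevance and fixed β, as k→∞,*

$$\inf_v\rho(v)=\frac1\beta\left(1-(1+o(1))\,(1-\beta)\ln(1/\beta)\,\frac{\ln\ln k}{\ln k}\right).$$

Proof in Appendices A.5 and A.6.

## 6 Discussion and Q&As

**Q: Does ERR escape the barrier?**

**A:** Not in the worst case. Its experimental advantage in [1] is compatible with our results. However, Corollary 1 covers both exact and greedy ERR-IA, even when ERR also defines the loss.

**Q: What does minimizing VRisk do differently?**

**A:** It chooses the threshold ζ separately for each query. For fixed ζ, expression (1) is an IW objective. The minimization over ζ permits the reversal in Table 1. By Corollary 1, every efficient ranker with ratio below 1/β for real-valued relevance must sometimes violate consistency.

**Q: Can the base metric matter at practical sizes?**

**A:** Yes, because the convergence is slow. For five grades (g=4), k=10 and β=0.1, Theorem 2 applies with p=4/3. It gives a ratio below 5.7, compared with the guarantee of 10 for Naive.

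## 7 Limitations

Our bounds concern worst-case ratios under oracle targets. The hard queries can have small absolute losses and need not resemble search logs. The upper bounds assume exact IW maximization and make no claim about running time. Theorem 4 does not cover greedy rankers or position-dependent metrics, whose best ratio under binary relevance we leave open. We do not analyze the expected risk of randomized rankers.

## 8 Conclusion

The weakness that [1] identified for linear intent weighting is, in the worst case, shared by every admissible ranker on real-valued relevance. Discrete relevance allows an improvement that vanishes as the range of losses grows. We determined its leading term for fine grade scales and for count-based metrics on long binary rankings.

## References

[1] R. Takehi, F. Diaz, T. Sakai. Diversification as risk minimization. WSDM 2026. arXiv:2510.22681.

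[2] R. Agrawal, S. Gollapudi, A. Halverson, S. Ieong. Diversifying search results. WSDM 2009.

[3] R. Santos, C. Macdonald, I. Ounis. Exploiting query reformulations for web search result diversification. WWW 2010.

[4] O. Chapelle et al. Intent-based diversification of web search results: metrics and algorithms. *Information Retrieval*, 2011.

[5] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[6] A. Kasperski, P. Zieliński. Combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1305.5339.

[7] W. Baak, M. Goerigk, A. Kasperski, P. Zieliński. Robust min-max (regret) optimization using ordered weighted averaging. arXiv:2308.08522.

[8] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.

[9] T. Gneiting. Making and evaluating point forecasts. *JASA*, 2011.

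[10] J. Ziegel. Coherence and elicitability. arXiv:1303.1690.

[11] H. P. Young. Social choice scoring functions. *SIAM J. Appl. Math.*, 1975.

[12] H. P. Young, A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM J. Appl. Math.*, 1978.

[13] I. Caragiannis, C. Kaklamanis, N. Karanikolas, A. Procaccia. Socially desirable approximations for Dodgson's voting rule. *ACM Trans. Algorithms*, 2014.

[14] C. Dong, P. Lederer. Refined characterizations of approval-based committee scoring rules. arXiv:2312.08799.

[15] M. Lackner, P. Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. arXiv:1801.01527.

## A Proofs

### A.1 Proof of Proposition 1

Consider a pair of scores, both linear in the query and compared lexicographically. If one option is maximal under both P and Q, then the maximal options under a proper mixture are exactly those maximal under both. This proves consistency for the first family.

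For the second family, suppose P and Q produce the same ranking, and apply this observation at each rank. Their common choice comes first in the fixed order within both sets of maximizers, so it also comes first in the intersection.

For efficiency, suppose d dominates d′, but d′ is shown without d above it. In the first family, exchanging the two does not lower the IW metric and strictly raises IW DCG. In the second, d was available when d′ was chosen, with at least the same score and a higher expected relevance. Both cases are contradictions. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Step 1: reduction to one position.** Take documents called *contenders*, with prescribed losses x_c(d)∈{0,…,G}, such that every intent has a contender of loss 0. Set rel(d|c)=G−x_c(d). Add k−1 *anchors*, whose grades are G+1,…,g for every intent.

Every length-k ranking contains a contender. Efficiency therefore forces each output to list the anchors in decreasing order, followed by one contender d. The loss of this ranking is x_c(d).

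We may thus treat F as a consistent rule for choosing contenders. We apply F to any nonzero nonnegative weight vector by normalizing it. Consistency then applies to positive linear combinations.

**Step 2: the cyclic population.** Put

$$\gamma=\beta^{1/(j+1)},\qquad \rho_j=\gamma/\beta=\gamma^{-j},\qquad \kappa=s_j/G.$$

Let $m_i=\gamma^i/s_i$ for 0≤i≤j, and let $m_{j+1}=0$. The contenders are the residues modulo j+2.

For each contender z and each i∈{0,…,j}, create an intent with losses s₀,…,s_i on z,…,z+i and loss 0 elsewhere. Give it weight $m_i-m_{i+1}>0$. Call the resulting weight vector μ.

For each contender a, create two further intents, of weight 0 in μ. Intent K_a has loss 0 on a and a−1, and loss G elsewhere. Intent K′_a has loss 0 on a and loss G elsewhere. There are now (j+2)(j+3) intents.

Choose a∈F(μ), and let b=a−1. The construction has three properties:

- The intents where b has loss s_i have total weight m_i.
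- Among them, a has loss $s_{i+1}$ on weight $m_{i+1}$ and loss 0 on the rest. For i=j, its loss is always 0.
- Among the intents where b has loss 0, a has loss 1 on weight m₀=1 and loss 0 on the rest.

For i<j, let μ_i be the restriction of μ to the intents where b has loss s_i. Let $\mu_*$ be the remainder, with total weight $|\mu_*|$.

**Step 3: every part requires b.** Let ν=(1−η)K_a+ηK′_a, and define the queries

$$P_i=(1-\kappa)\mu_i/m_i+\kappa\nu\quad(0\le i<j),\qquad P_*=\lambda\mu_*+(1-\lambda|\mu_*|)\nu.$$

First take η=0. Under P_i, the risk of b is at most s_i. Contender a has loss $s_{i+1}$ with probability $(1-\kappa)\gamma s_i/s_{i+1}\le\beta$. By (2), its risk is (1−κ)ρ_j s_i. Every other contender has risk at least κG=s_j≥s_i/β≥ρ_j s_i.

Fix λ>0 sufficiently small. Under $P_*$, the risk of b is $\lambda\gamma^j/\beta$ and the risk of a is λ/β. Every other contender has risk at least $(1-\lambda|\mu_*|)G\ge\lambda/\beta$.

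So on each of these queries, every contender other than b is at least (1−κ)ρ_j times as risky as b, and b has positive risk. Suppose ρ(F)<(1−κ)ρ_j. By continuity, for some small η>0, F returns exactly {b} on all of them.

**Step 4: contradiction.** For some C>0,

$$\sum_{i<j}\frac{m_i}{1-\kappa}P_i+\frac1\lambda P_*=\mu+C\nu.$$

Hence F(μ+Cν)={b}. However, a dominates every other contender under ν, so F(ν)={a}. Since a∈F(μ), consistency also gives F(μ+Cν)={a}. This contradiction proves Theorem 1. ∎

**Proof of Corollary 1.** Scale relevance to [0,1]. Give the anchors distinct grades in (1/2,1), and give contenders of loss 0 the grade 1/2. All intents then have the same ideal sequence of k grades.

For each listed metric, the loss of an output is therefore a single continuous, strictly decreasing function of its last grade, vanishing at 1/2. For any G, we can choose the remaining grades so that these losses equal a small constant times x_c(d). The proof above applies unchanged. Letting G→∞ and then j→∞ gives ρ(F)≥1/β.

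Conversely, the IW maximizer of the metric that defines the loss minimizes the mean loss. By (2), its ratio is at most 1/β. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let f be convex on [0,∞), with f(0)=0. Suppose all its slopes are at least 1, and its slopes on [0,gk] are at most ρ≤1/β. Let R minimize E f(ℓ(R,c)), and write r=VRisk(R|P) and y=OPT(P). If y<1, or if f(ρy)≥f(y)/β, then r≤ρy.*

*Proof.* Let X and Y be the losses of R and of an optimal ranking. Choose an integer ζ≥0 attaining (1) for Y. Then ζ≤y and E(Y−ζ)₊=β(y−ζ).

Apply Jensen's inequality on the worst β mass of X, and use f(Y)≤f(ζ)+ρ(Y−ζ)₊. This gives

$$\beta f(r)\le\mathbb Ef(X)\le\mathbb Ef(Y)\le f(\zeta)+\beta\rho(y-\zeta)\le f(y).$$

If y<1, then ζ=0, so r≤f(r)≤ρy. In the other case, f(r)≤f(y)/β≤f(ρy). ∎

Apply the lemma with $\rho=\beta^{-1/p}$ and $f(x)=\max(x,x^p)$. This function equals $x^p$ on the nonnegative integers. Its slopes on [0,gk] are at most $p(gk)^{p-1}\le\rho$, and f(ρy)=f(y)/β for y≥1. This proves the first claim.

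For the asymptotic upper bound, choose p so that the hypothesis holds with equality. Then p−1∼ln(1/β)/ln g, and

$$1-\beta\rho=1-\beta^{(p-1)/p}\sim\frac{\ln^2(1/\beta)}{\ln g}.$$

For the lower bound, note that $\beta^{-j}\le s_j\le\beta^{-j}/(1-\beta)$. The largest j with s_j≤G/ln²G therefore satisfies j∼ln g/ln(1/β). For every admissible F, Theorem 1 gives

$$1-\beta\rho(F)\le\frac1{\ln^2G}+\frac{\ln(1/\beta)}{j+1}=(1+o(1))\frac{\ln^2(1/\beta)}{\ln g}.\qquad∎$$

### A.4 Proof of Theorem 3

Use Step 1 of Appendix A.2 with a sufficiently large number of contenders. Include as an intent every loss vector that has a zero entry.

Let I(d,v) be the intent with loss $2^v$ on d and 0 elsewhere. For a nonempty set S of contenders, let K(S) have loss 0 on S and $2^J$ elsewhere.

**Step 1: tests and traps.** A *test* (a,u,T) consists of a contender a, a level u∈{0,…,J−1}, and a map T that assigns levels in {u+1,…,J} to at most t other contenders. Its weight vector is

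$$I(a,u)+\frac{2^{u-J}}{L}I(a,J)+\sum_{b\in\operatorname{dom}T}2^{u-T(b)}I(b,T(b))+2^{u-J}K(\{a\}\cup\operatorname{dom}T).$$

A ranker *passes* the test if it returns exactly {a}.

Let W be the total weight, and suppose W−1≤β. By (2), every contender other than a has risk $2^u/(\beta W)$. Taking $\zeta=2^u$ in (1) shows that a has risk at most $2^u(1+1/(\beta L))$. It therefore suffices to find a test with W−1≤4tL/J that no ranker passes.

For b≠a and u<v≤J, call (b,v) a *trap* for (i,a,u) if ranker i passes no test (a,u,T) with T(b)=v. Let r_i(a,u) be the largest r≥1 such that at least t contenders have a trap at a level v≥u+r. Set it to 0 if no such r exists.

Call b *exceptional for a* if, for some i and u, it has a trap for (i,a,u) at a level above u+r_i(a,u). By maximality, fewer than t²J contenders are exceptional for a.

The number of possible tables $(r_i(a,u))_{i,u}$ is at most $(J+1)^{tJ}$. With enough contenders, some 2t²J+1 of them share a table. Counting pairs, we find two of them, a and b, such that neither is exceptional for the other. Write r_i(u) for their common table.

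**Step 2: a packing bound.** Fix a ranker i. We claim that among the intervals [u,u+r_i(u)] that avoid J, no L are pairwise disjoint.

Suppose otherwise. Let their left ends be $u_1<\dots<u_L$, and put $u_{L+1}=J$. For each h≤L we have $u_{h+1}>u_h+r_i(u_h)$. Since b is not exceptional for a, ranker i passes some test (a,u_h,T) with $T(b)=u_{h+1}$.

Multiply these tests by $2^{-u_h}$ and add them, obtaining M_a. By consistency, F_i(M_a)={a}. The vector M_a has

- weight $2^{-u_h}$ on I(a,u_h), for 1≤h≤L+1;
- weight $2^{-u_h}$ on I(b,u_h), for 2≤h≤L+1;
- all remaining weight on intents where both a and b have loss 0.

Exchanging a and b gives a vector M_b of the same form, with F_i(M_b)={b}.

Let M be the coordinatewise maximum of M_a and M_b, plus unit weight on K({a,b}). Under the nonnegative vector M−M_a, contender a always has loss 0. Contender b has positive loss on I(b,u₁), and all others have positive loss on K({a,b}). Both of these intents have positive weight.

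Efficiency gives F_i(M−M_a)={a}, so F_i(M)={a}. The same argument with a and b exchanged gives F_i(M)={b}. This contradiction proves the claim.

**Step 3: one level defeats all rankers.** The greedy algorithm on right endpoints now finds at most L−1 integers meeting all intervals that avoid J. Together with J, they meet every interval.

If an integer z lies in [u,u+r_i(u)], then $2^{-r_i(u)}\le2^{-(z-u)}$. Summing a geometric series for each z gives $\sum_u2^{-r_i(u)}\le2L$. Hence some u satisfies

$$\sum_{i=1}^t2^{-r_i(u)}+2\cdot2^{u-J}\le\frac{2tL+2}{J}\le\frac{4tL}{J}\le\beta<1.$$

In particular, every r_i(u) is positive. Each ranker i thus has at least t contenders with a trap at level u+r_i(u) or higher. Choose distinct such contenders, one per ranker, and let T assign them their trap levels. No ranker passes (a,u,T), and the displayed sum bounds W−1. This proves the lower bound.

**The converse.** Use the monotone base metrics −(ℓ−ζ′)₊, where ζ′=0 or $\zeta'=(1+\varepsilon)^i$ for $0\le i\le\lceil\log_{1+\varepsilon}(gk)\rceil$.

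Let Y be an optimal ranking's loss, with integer threshold ζ in (1). Some ζ′ lies in [ζ,(1+ε)ζ]. The corresponding output has VRisk at most ζ′+E(Y−ζ′)₊/β, which is at most (1+ε)OPT. ∎

### A.5 Proof of Theorem 4: Lower Bound

Set f(x)=v(k,2k)−v(k−x,2k) for 0≤x≤k. If every intent has 2k relevant documents, the IW maximizers are the rankings that minimize the *cost* E f(ℓ).

Suppose f(x)≤0 for some x≥1. A single intent with 2k relevant and k irrelevant documents then has a maximizer with positive loss, so ρ(v)=∞. We may therefore assume f(x)>0 for all x≥1.

Take k large, and put

$$\varepsilon=\frac1{\ln k},\qquad \sigma=\frac{\ln(1/\beta)}{\ln(k/\ln^2k)},\qquad p=1+\sigma.$$

Let z∈{1,…,k} minimize $f(x)/x^p$. After rescaling, $f(x)\ge x^p$ for all x, with equality at z.

**The corpus.** Take disjoint blocks A and B of k documents each. The parameters u∈(0,1], q∈(0,β] and s∈{1,…,k} are chosen below.

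With probability u, a user finds a uniformly random s-subset of A irrelevant. Independently, with probability q, the user finds a uniformly random z-subset of B irrelevant. All other documents in A∪B are relevant.

Split each resulting intent into M equally likely copies. Give each copy private relevant documents until it has exactly 2k relevant documents. The loss of a ranking is then the number of irrelevant documents it shows.

The private documents in any ranking are relevant to a total mass of at most k/M. Treating them as irrelevant to everyone changes costs and risks by O(1/M), for fixed k and f. Replacing them by unused documents of B can then only lower losses. Our lower bounds on cost use only the increasing function $x^p$, and the finitely many cost comparisons below are strict. We may therefore analyze rankings within A∪B and let M→∞.

Suppose a ranking takes a fraction λ of its documents from A. Let U and Q be the indicators of the two independent events above. Conditional Jensen gives

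$$\text{cost}\ \ge\ \mathbb E\big(U\lambda s+Q(1-\lambda)z\big)^p.\tag{3}$$

The ranking B has cost $qz^p$. In both cases below, (3) exceeds $qz^p$ whenever λ>ε, so every maximizer has λ≤ε.

By (2), the losses from B alone then give a risk of at least (1−ε)qz/β. The ranking A has risk s·min(1,u/β). Hence

$$\rho(v)\ge\frac{(1-\varepsilon)\,qz}{s\min(\beta,u)}.\tag{4}$$

**Case 1: z≤ln k.** Take s=k, q=β and $u=pqz^p/(\varepsilon^\sigma k^p)$. For large k we have u≤β. By superadditivity of $x^p$ and the inequality $(1-\lambda)^p\ge1-p\lambda$, expression (3) is at least

$$u(\lambda k)^p+qz^p(1-p\lambda)=qz^p+pqz^p\lambda\big((\lambda/\varepsilon)^\sigma-1\big).$$

This exceeds $qz^p$ for λ>ε. Now (4) gives

$$\rho(v)\ge\frac{(1-\varepsilon)(\varepsilon k/z)^\sigma}{p}\ge\frac{1-\varepsilon}{p\beta}=\frac{1-O(1/\ln k)}{\beta}.$$

**Case 2: z>ln k.** Take u=1, s=⌊βz⌋ and $\theta=(\varepsilon s/z)^\sigma/p<1$. Define q by

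$$\frac q{1-q}=\frac{\theta s}{z-s}.$$

Then q≤s/z≤β. Using the tangent to $x^p$ at z, expression (3) satisfies

$$(1-q)(\lambda s)^p+q\big(z-\lambda(z-s)\big)^p\ \ge\ qz^p+(1-q)\lambda s^p(\lambda^\sigma-\varepsilon^\sigma).$$

This again exceeds $qz^p$ for λ>ε. Uniformly in z, we have s/z→β and 1−θ∼σ ln ln k. So (4) gives

$$\beta\rho(v)\ge\frac{(1-\varepsilon)\,\theta}{1-(1-\theta)s/z}=1-(1+o(1))(1-\beta)\,\sigma\ln\ln k.$$

Since σ∼ln(1/β)/ln k, both cases give the required bound, uniformly in v. ∎

### A.6 Proof of Theorem 4: Upper Bound

Take k large. Put $\tau=(\ln k)^{-1/2}$ and H=ln²k, and define σ by

$$(k+1)^\sigma H^\tau=(1-\tau)/\beta.$$

Then σ∼ln(1/β)/ln k. Let $\delta=(1-\beta)(1-\sigma^\sigma)$ and ρ=(1−δ)/β. Thus

$$\delta\sim(1-\beta)\ln(1/\beta)\frac{\ln\ln k}{\ln k},\qquad \delta=o(\tau).$$

Define w(x)=1 for x≤1 and $w(x)=x^\sigma\min(x,H)^\tau$ for x≥1. Let $f(x)=\int_0^xw$. The metric V=−f(ℓ) is count-based, because ℓ=min(k,n_c)−h.

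The slopes of f on [0,k] lie in [1,ρ], so Lemma 1 applies. We use its notation X, Y, r and y. It settles the case y<1 directly.

**Case 1: 1≤y≤βH.** For 0≤x≤y we have ρx≤H and w(ρx)≥w(x). For x in [y/√ρ,y] we also have $w(\rho x)\ge\rho^{\tau/2}w(x)$. Since w is nondecreasing, this interval carries at least a $1-\rho^{-1/2}$ fraction of the integral f(y). Hence

$$f(\rho y)=\rho\int_0^yw(\rho x)\,dx\ \ge\ \rho f(y)\Big[1+(1-\rho^{-1/2})(\rho^{\tau/2}-1)\Big].$$

The bracket is 1+Ω(τ), while δ=o(τ). Therefore f(ρy)≥f(y)/β, and Lemma 1 gives r≤ρy.

**Case 2: y>βH.** Let O be an optimal ranking. Pair the documents of R∖O with those of O∖R. No single paired swap lowers the cost of R.

For a given intent, let n₊ swaps raise its loss by one, and let n₋ swaps lower it by one. Then n₊−n₋=Y−X. Also n₋≤X, since performing only the improving swaps leaves a nonnegative loss. The sum of this intent's cost changes is therefore at most

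$$n_+w(X+1)-n_-w(X-1)\le Yw(X+1)-Xw(X-1).$$

Next, Xw(X−1)≥(X−1)w(X+1). This is immediate for X≤1. For X≥2, it follows from σ+τ≤1/2, because

$$\frac{w(X+1)}{w(X-1)}\le\Big(1+\frac2{X-1}\Big)^{1/2}\le\frac X{X-1}.$$

Put Z=X+1. Averaging over intents gives E[(Y+2−Z)w(Z)]≥0.

The density w(Z)/E w(Z) is at most w(k+1)≤1/β, so E[Yw(Z)]≤y·E w(Z). With y′=y+2, we obtain

$$\mathbb E[(Z-y')\,w(Z)]\le0.\tag{5}$$

We bound the integrand in (5) from below in two ways.

- By monotonicity of w, it is at least (Z−y′)w(y′).
- It is also at least $-\sigma^\sigma y'w(y')$. This is clear if Z≥y′. If Z=ξy′ with ξ<1, then $w(Z)\le\xi^\sigma w(y')$ and $(1-\xi)\xi^\sigma\le\sigma^\sigma$.

Use the first bound on the worst β mass of X, and the second elsewhere. Then (5) yields

$$\beta(r+1-y')\le(1-\beta)\sigma^\sigma y'.$$

It follows that

$$r\le\rho(y+2)\le\rho y\Big(1+\frac2{\beta H}\Big).$$

Since 1/H=o(δ), the ratio is at most (1−(1+o(1))δ)/β in every case. ∎
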